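\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Om}{\Omega}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\FF}{\mathfrak{F}}

\begin{document}

\title{Hierarchical Control of a Uniformly Expanding String\\ with Superposed Controls: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the wave equation on the interval $0<x<1+kt$, with $0<k<1$. The moving endpoint is held at zero. The value at the fixed endpoint is the sum of two controls, a leader and a follower, and the follower minimizes a quadratic tracking cost. De Jesus proved that the leader controls this system approximately if $k<1-1/\sqrt e$ and the time $T$ is large enough. We give a short constructive proof, which needs no unique continuation theorem, observability inequality or coupled adjoint system. It shows that, for every $0<k<1$, the leader controls the system exactly in $L^2\times H^{-1}$ if $T\ge 2/(1-k)$, and that approximate controllability fails for smaller $T$. We also characterize the follower and, for $T\ge 2/(1-k)$, the optimal leader.
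\end{abstract}

\section{Introduction}

When two controls with different goals act on one equation, a rule is needed to reconcile them. Under the rule of Stackelberg \cite{St}, the leader chooses first, and the follower answers by minimizing its own cost. It is then natural to ask which final states the leader can still reach.

De Jesus \cite{J1} studied this question for a string with one endpoint moving at constant speed $k$. His main result, \cite[Theorem 4.1]{J1}, concerns two controls superposed at the fixed endpoint. It says that the reachable states are dense in $L^2\times H^{-1}$ when $0<k<1-1/\sqrt e$ and $T$ exceeds a time $T_k^*$. The purpose of this paper is to simplify the proof. The closest earlier works are the following.

\begin{itemize}
\item Lions \cite{Li} introduced the hierarchical problem for the wave equation in a fixed domain, together with the duality method used in \cite{J1}. Exact controllability with one leader and two followers is treated by Araruna, Fern\'andez-Cara and da Silva \cite{AFS}.

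\item De Jesus \cite{J2} extended the density result to $0<k<1$, for $T>\big(e^{2k(1+k)/(1-k)^3}-1\big)/k$. Oliveira, de Jesus and de Sousa-Neto \cite{OJS} considered a class of nonuniform motions, for large time and a large penalty on the follower.

\item For a single control at the fixed endpoint, exact controllability was proved by Cui and Song \cite{CS} and by Cui, Jiang and Wang \cite{CJW}. Sharp times for single-control problems appear in Sengouga \cite{Se}, Haak and Hoang \cite{HH}, Gugat \cite{Gu} and Mokhtari \cite{Mo}. The last two construct controls along characteristics. The time $2/(1-k)$ and the use of reflected travelling waves belong to this literature, and we claim neither as new.
\end{itemize}

The density proofs in \cite{J1,J2,OJS} share one plan. The follower's forward--backward system is split into two coupled systems, and a third is introduced as an adjoint. Duality identities then reduce density to a unique continuation property, which is drawn from Holmgren's theorem or from earlier work on a single control.

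We replace this plan by two observations. First, once the \emph{sum} of the controls is prescribed, the follower's Euler equation becomes an explicit formula for the follower, and the leader is found by subtraction. Second, a solution is described by one function of one variable. Its initial and final states are read on two intervals, which are disjoint when $T\ge2/(1-k)$, so the two states can be assigned independently. Both observations are proved below. They give exact controllability by the leader, for superposed controls, whenever $0<k<1$ and $T\ge 2/(1-k)$. The only result on the wave equation that we quote is the well-posedness statement needed to define a weak solution.

Section \ref{s2} formulates the problem and solves the state equation. Section \ref{s3} treats the follower, and Section \ref{s4} proves the main theorem. Section \ref{s5}, which is not needed for that proof, derives the optimality system for the leader. Section \ref{s6} contains closing comments.

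\section{Problem Formulation}\label{s2}

Throughout, $0<k<1$ and $T>0$, all functions are real, and a prime denotes $\partial/\partial t$. Put
\[
\alpha(t)=1+kt,\qquad \Om_t=(0,\alpha(t)),\qquad \Om=(0,1),\qquad
\hQ=\{(x,t):x\in\Om_t,\ 0<t<T\}.
\]
For fixed $(u_0,u_1)\in H:=L^2(\Om)\times H^{-1}(\Om)$ and a control $w\in L^2(0,T)$, the state equation is
\begin{equation}\label{state}
\begin{cases}
u''-u_{xx}=0 &\text{in }\hQ,\\
u(0,t)=w(t),\quad u(\alpha(t),t)=0 &\text{for }0<t<T,\\
u(\cdot,0)=u_0,\quad u'(\cdot,0)=u_1 &\text{in }\Om .
\end{cases}
\end{equation}
As in \cite{J1}, we measure states on $\Om$ by means of $v(y,t)=u(\alpha(t)y,t)$, and we call $(v(t),v'(t))$ the \emph{state at time $t$}. Since
\begin{equation}\label{uv}
u'(\alpha(t)y,t)=v'(y,t)-\frac{ky}{\alpha(t)}\,v_y(y,t),
\end{equation}
the map $(u(t),u'(t))\mapsto(v(t),v'(t))$ is an isomorphism of $L^2(\Om_t)\times H^{-1}(\Om_t)$ onto $H$. Controllability therefore has the same meaning for $u$ and for $v$.

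The leader $w_1$ and the follower $w_2$ are superposed:
\begin{equation}\label{sum}
w=w_1+w_2,\qquad w_1,w_2\in L^2(0,T).
\end{equation}
This is the case $\Sigma_0=\Sigma_1=\Sigma_2$ of \cite{J1}, in which Theorems 4.1 and 5.1 of that paper are set; see also Remark \ref{disj}. Given $\sigma>0$ and $u_2\in L^2(\hQ)$, the cost of the follower is
\[
J_2(w_1,w_2)=\frac12\iint_{\hQ}(u-u_2)^2\,dx\,dt+\frac\sigma2\int_0^Tw_2^2\,dt .
\]
The substitution $x=\alpha(t)y$ gives the weighted form of this cost used in \cite{J1}. There are two questions.

\begin{itemize}
\item \textbf{Problem 1.} For each $w_1$, find the minimizer $w_2=\FF(w_1)$ of $J_2(w_1,\cdot)$, called the Nash equilibrium.
\item \textbf{Problem 2.} Let $Y(w_1)=(v(T),v'(T))$ be the final state produced by $w=w_1+\FF(w_1)$. Decide whether the range of $Y$ is dense in $H$.
\end{itemize}

Solutions of \eqref{state} are understood by transposition, as in \cite{J1}. This notion rests on the following standard fact (see \cite{M1,M2}). For $h\in L^2(\hQ)$ and final data in $H_0^1(\Om_T)\times L^2(\Om_T)$, the problem
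\begin{equation}\label{test}
\varphi''-\varphi_{xx}=h\ \text{ in }\hQ,\qquad \varphi(0,t)=\varphi(\alpha(t),t)=0
\end{equation}
has a unique finite-energy solution, and $\varphi_x(0,\cdot)\in L^2(0,T)$. For a smooth solution $u$ of \eqref{state}, Green's formula reads
\begin{equation}\label{green}
\iint_{\hQ}uh\,dx\,dt=\int_0^Tw(t)\varphi_x(0,t)\,dt
+\Big((u(t),\varphi'(t))-\langle u'(t),\varphi(t)\rangle\Big)\Big|_{t=0}^{t=T},
\end{equation}
where the $L^2$ product and the $H^{-1}\times H_0^1$ pairing are taken on $\Om_t$. A function $u\in L^2(\hQ)$ is a \emph{solution by transposition} if \eqref{green} holds, with $(u_0,u_1)$ inserted at $t=0$, for every $h$ and for zero final data of $\varphi$. There is at most one such $u$, because $h$ is arbitrary.

We now write the solution down. Reflection at the moving endpoint is described by the increasing affine map
\[
\theta(s)=\frac{(1-k)s-2}{1+k},
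\]
which satisfies
\begin{equation}\label{theta}
\theta(t+\alpha(t))=t-\alpha(t),\qquad \theta(t)<t-1\qquad(t\ge0).
\end{equation}
Let $I_t=(\theta(t),t)$. To a \emph{profile} $g\in L^2(\theta(0),T)$ we associate d'Alembert's solution and its value at $x=0$:
\begin{equation}\label{dal}
u(x,t)=g(t-x)-g(\theta(t+x)),\qquad w(t)=g(t)-g(\theta(t)).
\end{equation}

\begin{lem}\label{lem}
The functions in \eqref{dal} have the following properties.
\begin{enumerate}
\item[(i)] For $0\le t\le T$, the state at time $t$ depends only on $g|_{I_t}$, through a bounded linear map of $L^2(I_t)$ onto $H$.
\item[(ii)] Identity \eqref{green} holds for every finite-energy solution of \eqref{test}. In particular, $u$ solves \eqref{state} with control $w$ and with the initial state given by $g|_{I_0}$.
\item[(iii)] Any pair $(g|_{I_0},w)\in L^2(I_0)\times L^2(0,T)$ comes from exactly one profile, which depends linearly and continuously on the pair.
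\end{enumerate}
\end{lem}

\begin{proof}
(i) For $y\in\Om$, put
\[
a(y)=g\big(t-\alpha(t)y\big),\qquad b(y)=g\big(\theta(t+\alpha(t)y)\big).
\]
By \eqref{theta}, these are affine reparametrizations of $g$ on $(t-\alpha(t),t)$ and on $(\theta(t),t-\alpha(t))$. Hence $g|_{I_t}\mapsto(a,b)$ is an isomorphism of $L^2(I_t)$ onto $L^2(\Om)^2$. For smooth $g$, the chain rule gives $\alpha(t)v'=-(1-ky)a_y-(1+ky)b_y$, so that
\begin{equation}\label{ab}
v(t)=a-b,\qquad ky\,v_y(t)-\alpha(t)v'(t)=(a+b)_y .
\end{equation}
In particular, $\sup_t\|(v(t),v'(t))\|_H\le C\|g\|_{L^2}$. By density, every profile gives $v\in C([0,T];L^2(\Om))\cap C^1([0,T];H^{-1}(\Om))$, and \eqref{ab} remains true.

Now let $(v^0,v^1)\in H$. Every element of $H^{-1}(\Om)$ is the derivative of an $L^2$ function, so $ky\,v^0_y-\alpha(t)v^1=m_y$ for some $m\in L^2(\Om)$. By \eqref{ab}, the choice
\[
a=\tfrac12(m+v^0),\qquad b=\tfrac12(m-v^0)
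\]
produces the state $(v^0,v^1)$.

(ii) For smooth $g$, the function $u$ solves the wave equation, equals $w$ at $x=0$, and vanishes at $x=\alpha(t)$ by \eqref{theta}. So \eqref{green} holds. Each term of \eqref{green} is continuous in $g\in L^2$, and the general case follows.

(iii) Since $\theta(t)<t-1$, the relation $g(t)=w(t)+g(\theta(t))$ determines $g$ successively on $(0,1),(1,2),\dots$, up to $T$. There are finitely many steps, and each is linear and bounded in $L^2$.
\end{proof}

Thus \eqref{state} has exactly one solution for each $w$. We write it as $u=z+Sw$, where $z$ is the solution for $w=0$ and $S:L^2(0,T)\to L^2(\hQ)$ is bounded and linear.

\section{Nash Equilibrium}\label{s3}

The next theorem solves Problem 1. It also shows that the leader can impose any total control.

\begin{thm}\label{nash}
Let $0<k<1$ and $T,\sigma>0$, and assume \eqref{sum}. Each $w_1\in L^2(0,T)$ has a unique Nash equilibrium $w_2=\FF(w_1)$, characterized by
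\begin{equation}\label{euler}
\sigma w_2+S^*\big(z+S(w_1+w_2)-u_2\big)=0 .
\end{equation}
For every $w\in L^2(0,T)$, the equation $w_1+\FF(w_1)=w$ has the unique solution
\begin{equation}\label{leader}
w_1=w+\sigma^{-1}S^*(z+Sw-u_2).
\end{equation}
\end{thm}

\begin{proof}
The quadratic functional $J_2(w_1,\cdot)$ is continuous, coercive and strictly convex. It therefore has a unique minimizer, which is the only solution of its Euler equation \eqref{euler}. Consequently, $\FF(w_1)=w-w_1$ if and only if $\sigma(w-w_1)+S^*(z+Sw-u_2)=0$. This is \eqref{leader}.
\end{proof}

\begin{rem}\label{p}
Let $p$ solve \eqref{test} with $h=u-u_2$ and zero final data. By \eqref{green}, $S^*(u-u_2)=p_x(0,\cdot)$. Hence \eqref{euler} is the usual optimality condition $w_2=-\sigma^{-1}p_x(0,\cdot)$.
\end{rem}

\section{On the Approximate and Exact Controllability}\label{s4}

We can now answer Problem 2.

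\begin{thm}\label{main}
Let $0<k<1$, $\sigma>0$, $u_2\in L^2(\hQ)$ and $(u_0,u_1)\in H$, and assume \eqref{sum}. If $T\ge 2/(1-k)$, then
\[
\{Y(w_1):w_1\in L^2(0,T)\}=L^2(\Om)\times H^{-1}(\Om).
\]
If $0<T<2/(1-k)$, the set on the left is not dense.
\end{thm}

\begin{proof}
The inequality $T\ge2/(1-k)$ means that $\theta(T)\ge0$, so $I_0$ and $I_T$ are disjoint. Let $(v^0,v^1)\in H$. By Lemma \ref{lem}(i), we can choose $g$ on $I_0$ to produce the given initial state, and on $I_T$ to produce the final state $(v^0,v^1)$. Put $g=0$ in between. By Lemma \ref{lem}(ii), the control $w=g-g\circ\theta$ steers \eqref{state} to $(v^0,v^1)$. The leader \eqref{leader} satisfies $w_1+\FF(w_1)=w$, and therefore $Y(w_1)=(v^0,v^1)$.

Suppose instead that $\theta(T)<0$. The difference of two solutions with the same initial data has a profile that vanishes on $I_0$. For this difference, at $t=T$, the function $b$ in \eqref{ab} vanishes on an interval $(0,\varepsilon)$ depending only on $k$ and $T$. Hence
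\[
\alpha(T)v'(T)+(1-ky)v_y(T)=0\quad\text{in }\mathcal D'(0,\varepsilon).
\]
This condition defines a proper closed subspace of $H$. All final states of \eqref{state}, whatever the control $w$, lie in one translate of it.
\end{proof}

\begin{rem}
Theorem \ref{main} contains \cite[Theorem 4.1]{J1}. The time $T_k^*$ there is taken from earlier work on the single-control problem, and its value is not reproduced. We do not need the value: the second half of the proof shows that any time beyond which \eqref{state} is approximately controllable, with or without a follower, is at least $2/(1-k)$. For the explicit time in \cite[Theorem 4.1]{J2}, one checks directly that
\[
\frac{e^{2k(1+k)/(1-k)^3}-1}{k}\ \ge\ \frac{2(1+k)}{(1-k)^3}\ >\ \frac2{1-k}.
\]
\end{rem}

\begin{rem}\label{disj}
The formulation in \cite{J1} also mentions controls acting on disjoint parts of the boundary, although the density theorem is announced and proved for \eqref{sum}. It does not extend to arbitrary disjoint parts, however large $T$ is.

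Indeed, take $T>1$, zero initial data and $u_2=0$. Let the leader act on $(T-1,T)$ and the follower on $(0,T-1)$, both extended by zero. Comparing the follower's minimizer with $0$ gives $\sqrt\sigma\,\|w_2\|\le\|S\|\,\|w_1\|$. By \eqref{theta}, the profile generated by $w_1$ alone is $w_1$ itself, and
\[
u(x,T)=w_1(T-x)+r(x),\qquad \|r\|_{L^2(\Om_T)}\le C\|w_2\|,
\]
with $C=C(k,T)$. For large $\sigma$ we thus have $\|r\|\le\frac12\|w_1\|$ for every leader. It follows that
\[
\|u(T)\|_{L^2(1,\alpha(T))}\le\tfrac12\|w_1\|\le\|u(T)\|_{L^2(0,1)},
\]
which rules out density.
\end{rem}

\section{Optimality System for the Leader}\label{s5}

Fix a target $Y^d=(v^0,v^1)\in H$ and radii $\rho_0,\rho_1\ge0$. A leader is \emph{admissible} if its final state $Y(w_1)=(v(T),v'(T))$ satisfies
\[
\|v(T)-v^0\|_{L^2}\le\rho_0,\qquad \|v'(T)-v^1\|_{H^{-1}}\le\rho_1 .
\]
We look for the admissible leader of least $L^2$ norm. We use the classical dual functional (compare \cite{Li,FPZ,J1}), whose coercivity is immediate from Theorem \ref{main}.

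For $f=(f^0,f^1)\in F:=H_0^1(\Om)\times L^2(\Om)$ and $\xi=(\xi^0,\xi^1)\in H$, put
\[
[\xi,f]=\langle\xi^1,f^0\rangle-(\xi^0,f^1),\qquad
N(f)=\rho_1\|f^0\|_{H_0^1}+\rho_0\|f^1\|_{L^2}.
\]
The bracket identifies $F$ with the dual of $H$. With $\ell=\alpha(T)$, consider the system
\begin{equation}\label{opt}
\begin{cases}
\varphi''-\varphi_{xx}=\psi,\qquad \psi''-\psi_{xx}=0\quad\text{in }\hQ,\\
\varphi(0,t)=\varphi(\alpha(t),t)=\psi(\alpha(t),t)=0,\qquad \psi(0,t)=-\sigma^{-1}\varphi_x(0,t),\\
\psi(\cdot,0)=\psi'(\cdot,0)=0,\\
\varphi(\ell y,T)=\ell^{-1}f^0(y),\qquad \varphi'(\ell y,T)=\ell^{-1}f^1(y)+k\ell^{-2}(yf^0)_y,
\end{cases}
\end{equation}
where $\varphi$ has finite energy and $\psi$ is a solution by transposition.

\begin{thm}
Under the hypotheses of Theorem \ref{main}, let $T\ge2/(1-k)$. For each $f\in F$, system \eqref{opt} has a unique solution; write $w_1^f=\varphi_x(0,\cdot)$. There is exactly one $f\in F$ such that
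\begin{equation}\label{vi}
[Y(w_1^f)-Y^d,\widehat f-f]+N(\widehat f)-N(f)\ge0\qquad\text{for all }\widehat f\in F.
\end{equation}
For this $f$, the control $w_1^f$ is the unique admissible leader of least norm. Its follower is given by Remark \ref{p}.
\end{thm}

\begin{proof}
Let $Ew\in H$ be the final state of $Sw$. The operator $E$ is bounded by Lemma \ref{lem}. Put $M=(I+\sigma^{-1}S^*S)^{-1}$, which is bounded and self-adjoint, and let $A=EM$. By \eqref{leader}, $Y(w_1)=Y(0)+Aw_1$. By Theorem \ref{main}, $A$ is onto, so $\|A^*f\|\ge c\|f\|_F$ for some $c>0$.

By \eqref{uv}, the final data in \eqref{opt} satisfy
\[
\langle u'(T),\varphi(T)\rangle-(u(T),\varphi'(T))=[Ew,f]\qquad\text{for }u=Sw.
\]
Hence, for any source $\psi\in L^2(\hQ)$, identity \eqref{green} gives $\varphi_x(0,\cdot)=E^*f+S^*\psi$. Solving \eqref{opt} therefore amounts to taking $\psi=-\sigma^{-1}S\eta$, where $\eta=E^*f-\sigma^{-1}S^*S\eta$. The last equation has the unique solution $\eta=ME^*f$. Thus \eqref{opt} is uniquely solvable, and $w_1^f=A^*f$.

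The functional
\[
f\longmapsto\tfrac12\|A^*f\|^2+[Y(0)-Y^d,f]+N(f)
\]
is continuous, strictly convex and coercive on $F$. Its unique minimizer $f$ is characterized by \eqref{vi}.

A leader $w_1$ is admissible if and only if $[Y(w_1)-Y^d,e]\ge-N(e)$ for all $e\in F$. Taking $\widehat f=f+e$ in \eqref{vi} and using the triangle inequality for $N$, we see that $w_1^f$ is admissible. Taking $\widehat f=0$ gives $[Y(w_1^f)-Y^d,f]\le-N(f)$. So every admissible $w_1$ satisfies
\[
(w_1-w_1^f,w_1^f)_{L^2(0,T)}=[Y(w_1)-Y(w_1^f),f]\ge0 .
\]
Therefore $\|w_1\|^2\ge\|w_1^f\|^2+\|w_1-w_1^f\|^2$, which proves optimality and uniqueness.
\end{proof}

\begin{rem}
This is the counterpart of \cite[Theorem 5.1]{J1} in the moving domain. The signs agree if the boundary derivatives in \cite{J1} are read as outward normal derivatives. The final data in \eqref{opt} are computed from \eqref{uv} and \eqref{green}, and are not a literal transcription of those printed there.
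\end{rem}

\section{Conclusions}\label{s6}

For superposed controls and $0<k<1$, the leader reaches every state in $L^2\times H^{-1}$ precisely when $T\ge2/(1-k)$. A suitable leader is obtained by placing the initial and final states on two disjoint intervals of a profile $g$, forming $w=g-g\circ\theta$, and applying \eqref{leader}. We end with two comments.

\begin{itemize}
\item The proof of Theorem \ref{nash} uses only that $S$ is a bounded linear map between Hilbert spaces. For any such system, with superposed controls and a follower cost of the same form, the leader reaches exactly the states that a single control reaches.

\item For controls on disjoint time sets, \eqref{leader} need not respect the supports, and Remark \ref{disj} shows that some further hypothesis is necessary. We have not determined which partitions allow controllability.
\end{itemize}

\end{document}
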